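# Is a Perfect Ranking of States Enough? The Query Complexity of Planning with Ordinal Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

A heuristic can rank the states of a Markov decision process (MDP) correctly while being arbitrarily wrong about their values. We ask whether such a heuristic makes long-horizon planning with a simulator efficient. The answer depends on the precision of the heuristic. If its outputs have $b$ bits, we give a planner whose cost is linear in $b$ and polynomial in the horizon $H$, the number of actions and the inverse accuracy, under arbitrary stochastic dynamics. The dependence on $b$ cannot be removed. A planner with an exact comparison oracle for the optimal value function can need $\exp(\Omega(\sqrt H))$ queries, and we give a comparison-based planner that matches this up to logarithmic factors in the exponent. Two heuristics that induce the same perfect ordering can therefore have polynomial and superpolynomial planning cost in the same MDP. The separation needs stochastic transitions, since comparisons suffice in deterministic MDPs.

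## 1 Introduction

Prior knowledge about a sequential decision problem often takes the form of a score on states. Heuristic-Guided Reinforcement Learning (HuRL), introduced by Cheng, Kolobov and Swaminathan [1], uses such a heuristic $h$ to shorten the horizon. It solves an MDP with reward $r+(1-\lambda)\gamma\,\mathbb E[h(s')]$ and discount $\lambda\gamma$, and incurs little bias when $h$ is close to the optimal value function $V^*$ up to an additive constant.

Cheng et al. also suggest a broader principle. They remark that a heuristic capturing the ordering of $V^*$ should permit good decisions from short-horizon planning, and they interpret their invariance to additive constants as saying that only the ordering matters [1, Sections 1 and 4.1]. The principle is attractive because rankings can be easier to learn than values [2, 3]. It does not hold for HuRL itself: $tV^*$ orders states perfectly for every $t>0$, yet approaches the zero heuristic as $t\to0$. A better algorithm might recalibrate the heuristic as it goes.

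In this paper, we ask how much a perfect ordering is worth to the best possible planner. We assume that $V^*$ is an unknown nondecreasing function of $h$, and we assume nothing about the dynamics. Let $N(b)$ be the number of simulator queries needed to estimate the optimal value of a state when $h$ has $b$-bit outputs. For horizon $H$, with $H$ actions and a sufficiently small inverse-polynomial error, we prove

$$
N(b)=\min\{b,\ H^{\Theta(\sqrt H)}\}\quad\text{up to factors polynomial in }H. \tag{1}
$$

On the positive side, a correctly ordered heuristic of ordinary precision makes every MDP tractable, however badly the heuristic is scaled. On the negative side, the ordering alone does not. A planner that only compares states needs superpolynomially many queries even when $h=V^*$. Being told the *rank* of each visited state among all states reduces the cost to a polynomial in $H$ and $\log|\mathcal S|$, whereas comparisons can require almost $|\mathcal S|^{1/3}$ queries.

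The lower bound is our main technical contribution. It hides exponentially many secrets, which must be discovered one after another, in an MDP whose value ordering reveals none of them early.

## 2 Preliminaries

### 2.1 Notation

We consider discounted MDPs $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$. The state space is finite but arbitrarily large, there are $A\ge2$ actions, and $r(s,a)\in[0,1]$. The horizon is $H=1/(1-\gamma)\ge2$, so $V^*$ and $Q^*$ take values in $[0,H]$. The target error is $\epsilon\in(0,1]$. The notation $\widetilde O$ hides logarithms of $A,H,1/\epsilon$ and the inverse failure probability, but no dependence on $b$.

### 2.2 Setup: Planning with Ordinal Heuristics

**Definition 2.1.** A heuristic $h:\mathcal S\to\mathbb R$ is *$\eta$-ordinal* if $h(s)\le h(s')$ implies $V^*(s)\le V^*(s')+\eta$. It is *ordinal* if this holds with $\eta=0$. It is *exactly ordinal* if $h(s)\le h(s')\iff V^*(s)\le V^*(s')$.

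If $\|\psi\circ h-V^*\|_\infty\le\eta/2$ for some nondecreasing $\psi$, then $h$ is $\eta$-ordinal. The uniform bias bound of [1, Section 4.3] assumes this with $\psi$ a translation. Following [1], we call $h$ *improvable* if $\max_a\{r(s,a)+\gamma\mathbb E_{s'|s,a}[h(s')]\}\ge h(s)$ for all $s$.

A heuristic has *$b$ bits* if it takes values in a known set of at most $2^b$ reals, such as a floating-point format. We write $b=\infty$ when its values are unrestricted.

The planner has local access to a simulator. It starts with a state $s_0$ and may query any action $a$ at any state $s$ it has seen. The query returns $r(s,a)$ and an independent sample $s'\sim P(\cdot|s,a)$. The planner observes $h$ at every state it sees. A *comparison planner* observes only the outcomes of comparisons between these values.

A planner is *$\epsilon$-accurate* if, on every admissible instance, it estimates $V^*(s_0)$ within $\epsilon$ with probability at least $2/3$. We let $N(b)$ be the least worst-case number of queries of an $\epsilon$-accurate planner for ordinal $b$-bit heuristics. We define $N_{\rm cmp}$ in the same way for comparison planners and unrestricted ordinal heuristics. Thus $N(b)\le N(\infty)\le N_{\rm cmp}$.

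## 3 Planning by Recursive Calibration

The planner alternates short lookahead with calibration. It evaluates a few lookahead states recursively and infers the values of the others from the ordering.

### 3.1 Algorithm

Fix a failure probability $\delta$ and set

$$
\Delta=\frac{\epsilon}{3H},\qquad k=\Big\lfloor\frac H\Delta\Big\rfloor,\qquad L_0=\Big\lceil H\ln\frac{3H}\epsilon\Big\rceil .
$$

For a lookahead depth $d\le L_0$, let $L=d\lceil L_0/d\rceil\le2L_0$. Let $m$ be the least positive integer with

$$
m\ge\frac{H^2}{2\Delta^2}\ln\frac{2(Am)^{2L_0}}{\delta}.
$$

Then $m=\widetilde O(H^5/\epsilon^2)$.

We work in a sparse sampling tree [4] of depth $L$ rooted at $s_0$. Every node of depth less than $L$ has $m$ independently sampled children per action. They are drawn when the node is first expanded and then stored. A *backup* at a node $x$ computes, for each action $a$, the reward $r(x,a)$ plus $\gamma$ times the average value of the corresponding children, and takes the maximum over $a$.

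The planner records value estimates, called *labels*, for some nodes. For each depth $t$ and each $i\in\{1,\dots,k\}$, define

$$
\begin{aligned}
\mathrm{lo}_{t,i}&=\max\{h(x): x\text{ has depth }t\text{ and a label}<i\Delta\},\\
\mathrm{hi}_{t,i}&=\min\{h(x): x\text{ has depth }t\text{ and a label}\ge i\Delta\},
\end{aligned}
$$

with defaults $-\infty$ and $+\infty$. The open interval $(\mathrm{lo}_{t,i},\mathrm{hi}_{t,i})$ is a *bracket*. It may be empty, and it only shrinks as labels are added. A node $x$ of depth $t$ is *settled* if $h(x)$ lies in no bracket of that depth. Every labeled node is settled. A settled node has the calibrated value

$$
\widehat V(x)=\Delta\cdot\max\big(\{0\}\cup\{i:h(x)\ge \mathrm{hi}_{t,i}\}\big). \tag{2}
$$

**Algorithm 1: Label$(t,F)$**, for a set $F$ of nodes of depth $t$.

1. If $t=L$, return $0$ for every node of $F$.
2. Expand $F$ for $d$ steps. Let $X$ be its descendants at depth $t+d$.
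3. While $X$ contains an unsettled node, choose probes $G\subseteq X$, call Label$(t+d,G)$, and record the returned values as labels.
4. Give the nodes of $X$ their values (2), perform $d$ layers of backups, and return the values at $F$.

The planner calls Label$(0,\{s_0\})$. Labels persist across calls.

### 3.2 Two Ways to Choose Probes

**Midpoint rule.** This rule uses $d=1$ and a $b$-bit heuristic, whose possible values we identify in order with $1,\dots,2^b$. For each bracket containing a node of $X$, let $\mu$ be the average of the smallest and largest possible values in the bracket. Among the nodes of $X$ in the bracket, probe one with the largest $h\le\mu$ and one with the smallest $h>\mu$, whenever they exist.

**Quantile rule.** This rule uses only comparisons. In the first iteration of the loop, sort $X$ by $h$ and probe every $(Am)^d$-th node. In the second, probe all remaining unsettled nodes.

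With $d=1$, step 4 is a sampled version of HuRL's greedy step ($\lambda=0$), applied to a learned monotone transformation of $h$.

### 3.3 A Toy Example

Suppose action $i\in\{1,\dots,n\}$ leads to $x_i$ or $y_i$ with equal probability, and

$$h(x_1)<\dots<h(x_n)<h(y_n)<\dots<h(y_1).$$

For any $i^*$, this ordering is consistent with

$$V^*(x_i)=\mathbb 1\{i\ge i^*\},\qquad V^*(y_i)=1+\mathbb 1\{i\le i^*\}.$$

Action $i^*$ has expected continuation value $3/2$, and every other action has $1$. The ordering therefore rules out no action. A binary search finds $i^*$ by evaluating $O(\log n)$ successors, but each evaluation is another planning problem. The issue is whether these nested searches can share their work.

## 4 Theoretical Analysis

When does an ordering make planning efficient? We first state the overall answer, then give the upper bounds and the hard instances. Proofs are in Appendix A, and the hard MDP is constructed in Appendix B.

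### 4.1 Main Result: The Price of Precision

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for every $b\in\{1,2,\dots,\infty\}$,*

$$
N(b)\le (AH/\epsilon)^C\min\Big\{b,\ \exp\Big(C\sqrt{H\log(H/\epsilon)\log(AH/\epsilon)}\Big)\Big\}.
$$

*If $H\ge C$, $4\le A\le2^H$ and $\epsilon\le H^{-40}$, then also*

$$
N(b)\ge c\min\Big\{\frac b{\log(2b)},\ \exp\Big(c\sqrt{H\log(1/\epsilon)\log A}\Big)\Big\}.
$$

*For $b=\infty$, the first entry of each minimum is omitted and both bounds also hold for $N_{\rm cmp}$. The lower bound for comparison planners holds even when $h=V^*$.*

Taking $A=H$ and $\epsilon=H^{-40}$ gives (1). The cost grows essentially linearly with the number of bits until it reaches the cost of using comparisons alone.

### 4.2 Accuracy and Cost of Calibration

Algorithm 1 tolerates errors in the ordering.

**Proposition 4.2.** *Let $h$ be $\eta$-ordinal. With either rule, with probability at least $1-\delta$, the final backup estimates $V^*(s_0)$ and every $Q^*(s_0,a)$ within $\epsilon+H\eta/d$.*

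The lookahead depth thus plays the role of HuRL's mixing coefficient: a longer lookahead costs more and relies less on the heuristic. The estimates also yield a policy. If we rerun the planner at each state and act greedily, the expected action gap is at most $2(\epsilon+H\eta/d)+\delta H$. The policy's value is within $H$ times this quantity of $V^*$.

**Proposition 4.3.**

1. *The midpoint rule uses at most $2kAmL\,(1+Lk(b+1))=\widetilde O(bAH^{11}/\epsilon^4)$ queries.*
2. *With $d=\lceil\sqrt{L_0/\log_2(Am)}\rceil$, the quantile rule uses at most $4k(Am)^2\,2^{3\sqrt{L_0\log_2(Am)}}$ queries.*

Under the midpoint rule, the recursion branches only when some bracket is halved, and each bracket can be halved only $b+1$ times over the entire run. Comparisons provide no such measure of progress, because new states can keep appearing inside a bracket.

### 4.3 Comparisons Are Not Enough

No planner can avoid this difficulty.

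**Theorem 4.4.** *There are absolute constants $c_1,C_1>0$ with the following property. For every $A\ge4$ and integer $D\ge1$, there is an integer $\ell$ with*

$$3\le\ell\le 12D^2/\log_2A+3D$$

*such that, for every $\gamma$, some family of instances satisfies:*

1. *Every heuristic in the family is exactly ordinal, is improvable, and has at most $C_1D2^D$ bits.*
2. *If $\epsilon\le c_1\gamma^\ell D^{-15}$, no planner making fewer than $2^D$ queries is $\epsilon$-accurate on the family. Nor can such a planner find, with probability $2/3$ on every instance, an action with $Q^*(s_0,a)\ge V^*(s_0)-\epsilon$.*

The instance has $2^D$ secret keys, and learning each key requires knowing the previous one. A binary recursion fits this chain into depth $\ell$: to enter the second half of an interval of keys, the agent must type the last key of the first half.

An ordinary combination lock would fail here, since the correct prefix would stand out in the value ordering. We therefore raise the values of some incorrect prefixes, so that the correct one sits at an unmarked threshold in a known order. A random fingerprint at each step prevents the agent from profiting from these incorrect prefixes. Finally, we place the states of each later subproblem inside the threshold gaps of the earlier ones. This preserves the ordering and uses up the bits of $h$.

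Replacing $h(s)$ by its rank $|\{s':h(s')\le h(s)\}|$ preserves the ordering and needs only $\lceil\log_2|\mathcal S|\rceil$ bits. This gives a separation between ranks and comparisons.

**Corollary 4.5.** *There are arbitrarily large four-action MDP families, with $H$ and $1/\epsilon$ polylogarithmic in $|\mathcal S|$, on which:*

- *$\operatorname{polylog}|\mathcal S|$ queries suffice when the heuristic is the rank of $V^*(s)$;*
- *$|\mathcal S|^{1/3}/\operatorname{polylog}|\mathcal S|$ queries are necessary with an exact comparison oracle for $V^*$.*

Superpolynomial hardness does not depend on a small $\epsilon$.

**Corollary 4.6.** *For $A\ge4$, $\epsilon=1$ and sufficiently large $H$, we have $N(\infty)\ge\exp(\Omega(H^{1/17}))$.*

### 4.4 Deterministic Dynamics Are Easy

For contrast, the classical dominance argument of [5, 6] applies when transitions are deterministic.

**Proposition 4.7.** *For deterministic MDPs with an ordinal heuristic, there is an $\epsilon$-accurate comparison planner that uses $\widetilde O(AH^3/\epsilon)$ queries.*

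## 5 Related Work

**Ranking heuristics.** Garrett et al. [2] and Chrestien et al. [3] train heuristics to rank states. The latter characterize the heuristics for which deterministic forward search expands only an optimal path. Our results show that the sufficiency of comparisons in deterministic search does not extend to stochastic planning.

**Monotone dynamic programming.** Halman et al. [7] obtain approximation schemes for stochastic dynamic programs with a scalar integer state by locating the breakpoints of monotone value functions through binary search. Jiang and Powell [8] use monotonicity within approximate dynamic programming and prove convergence. Our brackets follow the breakpoint idea of [7]. Their algorithm can evaluate any chosen point of the state interval. Ours cannot generate a state with a chosen heuristic value, and Theorem 4.4 shows that this restriction matters.

**Value calibration.** Van der Laan and Kallus [9] recalibrate a value predictor by histogram or isotonic regression. They study offline evaluation of a fixed policy, with value guarantees under a concentrability condition. We study optimal control with a simulator and make no coverage assumption.

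**Planning with realizable values.** Without side information, planning can require a number of queries exponential in the horizon [4]. When $V^*$ is linear in known features, TensorPlan [10] is polynomial for a fixed number of actions, but exponential lower bounds hold with polynomially many actions [11]. Mhammedi et al. [12] use recursive search with general function classes under coverability conditions. The midpoint rule is polynomial in the number of actions and needs neither linearity nor coverage.

**Borrowed techniques.** We use sparse sampling [4] and the halving argument of online learning [13]. The quantile rule resembles selection by sampling [14]. The lower bound combines polynomial fingerprints, as in randomized equality testing, with a pointer-chasing argument and potential-based shaping [15]. To our knowledge, the construction that makes such a chain compatible with a perfect value ordering is new.

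## 6 Discussion and Limitations

A perfect ordering lowers the exponent of worst-case planning from roughly $H$ to roughly $\sqrt H$. Polynomial cost requires more, and a bounded-precision encoding of the same ordering is enough.

Our results concern local simulator access and uniform bounds on ordering error. We have not optimized the polynomial factors or the constants $40$ and $1/17$, and we report no experiments. The exponents in Theorem 4.1 match up to constants when $A$ and $1/\epsilon$ are suitable powers of $H$. For fixed $A$, a factor $\sqrt{\log(H/\epsilon)}$ remains. We do not determine the complexity of comparison planning with two or three actions, or when the allowed error is a constant fraction of $H$.

## A Missing Proofs

### A.1 Proof of Theorem 4.1

The upper bounds follow from Propositions 4.2 and 4.3 with $\eta=0$ and $\delta=1/3$, since $L_0=O(H\log(H/\epsilon))$ and $\log(Am)=O(\log(AH/\epsilon))$.

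For the lower bound, put

$$\Lambda=H\ln(1/\epsilon),\qquad D^*=\big\lfloor\sqrt{\Lambda\log_2A}/24\big\rfloor,$$

and consider any $1\le D\le D^*$. Since $\log_2A\le H\le\Lambda$, the integer $\ell$ of Theorem 4.4 satisfies $\ell\le\Lambda/48+\Lambda/8\le\Lambda/4$. Hence $\gamma^\ell\ge e^{-2\ell/H}\ge\sqrt\epsilon$. Also $D\le H\sqrt{\ln(1/\epsilon)}$ and $H\le\epsilon^{-1/40}$, so

$$
c_1\gamma^\ell D^{-15}\ge c_1\epsilon^{7/8}\big(\ln(1/\epsilon)\big)^{-15/2}\ge\epsilon
$$

once $H$ exceeds an absolute constant. Theorem 4.4 now gives $N(b)\ge2^D$ whenever $C_1D2^D\le b$.

Take the largest such $D\le D^*$. Either $D=D^*$ or $2^D=\Omega(b/\log(2b))$, and the bound follows in both cases. If there is no such $D$, then $b$ is bounded by a constant and $N(b)\ge1$ suffices.

The hard heuristics are exactly ordinal, so a comparison planner behaves identically when they are replaced by $V^*$. ∎

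### A.2 Proof of Proposition 4.2

We may imagine that the entire tree is sampled in advance. It has at most $(Am)^L$ pairs consisting of an action and a node of depth less than $L$. By Hoeffding's inequality and the choice of $m$, with probability at least $1-\delta$, at every such pair the average of $V^*$ over the children is within $\Delta$ of its expectation. Assume this event. A backup then turns a uniform error $E$ on the children into an error of at most $\gamma E+\Delta$, for each action value and for their maximum.

Suppose all labels at depth $t$ have error at most $E$. Let $x$ be a settled node at that depth, with $\widehat V(x)=i\Delta$.

- If $i\ge1$, some node $x'$ with $h(x')\le h(x)$ has a label at least $i\Delta$. Thus $V^*(x)\ge i\Delta-E-\eta$. This is trivially true for $i=0$.
- If $i<k$, then $h(x)<\mathrm{hi}_{t,i+1}$, and so $h(x)\le\mathrm{lo}_{t,i+1}$ because $x$ is settled. Some node $x'$ with $h(x')\ge h(x)$ therefore has a label below $(i+1)\Delta$. Thus $V^*(x)\le(i+1)\Delta+E+\eta$. This is trivially true for $i=k$.

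Hence $|\widehat V(x)-V^*(x)|\le E+\eta+\Delta$. By backward induction, the values returned at depth $t$ have error at most $E_t$, where

$$
E_L=H,\qquad E_t=\gamma^d(E_{t+d}+\eta+\Delta)+\Delta\sum_{j<d}\gamma^j .
$$

We have $\gamma^d/(1-\gamma^d)\le H/d$ and $\gamma^LH\le\epsilon/3$. Unrolling the recursion gives

$$
E_0\le\gamma^LH+(\eta+\Delta)\frac Hd+H\Delta\le\epsilon+\frac{H\eta}d .
$$

The same bound holds for the action values in the last backup. ∎

### A.3 Proof of Proposition 4.3

**Midpoint rule.** Measure a bracket by the number of possible heuristic values it contains. Consider one iteration of step 3 and a bracket of index $i$ and size $n$ that contains a node of $X$.

If its lower probe receives a label at least $i\Delta$, the new bracket lies strictly below $\mu$. If its upper probe receives a label below $i\Delta$, the new bracket lies strictly above $\mu$. In either case its size falls to at most $\lfloor n/2\rfloor$. If neither happens, the new bracket contains no node of $X$, by the choice of the probes.

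Every iteration that is not the last in its loop therefore halves some nonempty bracket. There are $Lk$ brackets, and each can be halved at most $b+1$ times. The whole run has at most $Lk(b+1)$ such iterations.

Each iteration makes one recursive call, so the recursion tree has at most $1+Lk(b+1)$ leaves. Each root-to-leaf path contains at most $L$ calls that expand nodes. Each of these has $|F|\le2k$ and uses at most $2kAm$ queries. Multiplying gives the first bound.

**Quantile rule.** Let $M=(Am)^d$. We show that every call has $|F|\le kM$, which is true at the root. If it holds for a call, then $|X|\le kM^2$, and the first iteration probes at most $kM$ nodes. Afterward, the nodes of $X$ in any one bracket are consecutive in the sorted list and include no probe, so there are fewer than $M$ of them. The second iteration therefore probes at most $kM$ nodes, and it settles all of $X$.

Fewer than $2^{L/d}$ calls expand nodes, and each uses at most $2kM^2$ queries. Write $\beta=\log_2(Am)$. For $d=\lceil\sqrt{L_0/\beta}\rceil$,

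$$M^2\le(Am)^2\,2^{2\sqrt{L_0\beta}},\qquad 2^{L/d}\le2\cdot2^{\sqrt{L_0\beta}}.$$

This gives the second bound. ∎

### A.4 Proof of Theorem 4.4

Use the MDP of Appendix B, with $T=2^D$ independent uniform keys $z^1,\dots,z^T$ of $n\ge D+3$ bits each. Part 1 is Lemma B.3.

By Lemma B.1 and equation (5), $V^*(s_0)$ takes one of two fixed values according to the first bit of $z^T$. They differ by $\sigma\gamma^\ell/4$, where $\sigma=\Omega(D^{-15})$. The optimal root action is also determined by this bit, and a wrong action loses at least $\sigma\gamma^\ell/4$. Choose $c_1$ so that $\epsilon<\sigma\gamma^\ell/8$. Success at either task then determines the bit.

Consider a planner making fewer than $T$ queries. Define a modified simulator that is truthful except in one case: if query number $t$ is an *enter* action in a room with midpoint $i_1>t$, it returns the refusal response of Lemma B.4.

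We claim that after $t$ queries to the modified simulator:

1. every room seen has left endpoint at most $t$;
2. the transcript depends only on $z^1,\dots,z^t$ and on the internal randomness of the planner and simulator.

Both statements hold for $t=0$. Responses at the root and sink depend on no key and lead only to the root room or the sink. Otherwise, by induction, query $t$ is made in a room with left endpoint $i_0\le t-1$. We apply Lemma B.4. An action other than *enter* involves only keys up to $i_0+1\le t$ and preserves the left endpoint. An *enter* action with $i_1\le t$ involves only keys up to $t$, and any new room has left endpoint $i_1\le t$. A refusal involves only keys up to $i_0$. This proves the claim.

In the modified run, query $t$ is therefore independent of the keys $z^i$ with $i>t$. Its response differs from the truthful one only if it enters with the word $z^{i_1}$ for some $i_1>t$. This has probability at most $2^{-n}$. Couple the true and modified runs using the same randomness. They differ with probability at most $T2^{-n}\le1/8$.

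The output of the modified run is independent of $z^T$, so it gives the correct bit with probability at most $1/2$. The true run succeeds with probability at most $5/8$, averaged over the keys. On some instance its success probability is thus below $2/3$. ∎

### A.5 Proof of Corollary 4.5

Take $A=4$ in Appendix B, so that $n=D+3$ and $\ell=\Theta(D^2)$. Set $H=\ell$, which gives $\gamma^\ell\ge e^{-2}$, and take $\epsilon=\Theta(D^{-15})$ small enough for Theorem 4.4.

There are fewer than $2T$ rooms and at most $2^{n+1}q+1$ claims. Hence $2^D\le|\mathcal S|\le8^D\operatorname{poly}(D)$. Theorem 4.4 gives the lower bound. The rank heuristic has $O(D)$ bits, so Propositions 4.2 and 4.3 give the upper bound. ∎

### A.6 Proof of Corollary 4.6

Take the family of Theorem 4.4 with discount $\gamma_0=1-1/\ell$, where $\ell=O(D^2)$. Estimating its value within $c_1e^{-2}D^{-15}$ requires $2^D$ queries.

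For $H\ge\ell$, define a slower MDP with discount $\gamma=1-1/H$ and the same rewards. It follows the original transition with probability $\beta=(\ell-1)/(H-1)$ and otherwise stays in place. Its Bellman equation rearranges to

$$
\frac\ell H V(s)=\max_a\Big\{r(s,a)+\gamma_0\,\mathbb E_{s'|s,a}\Big[\frac\ell H V(s')\Big]\Big\},
$$

where the expectation uses the original transitions. Its optimal value is therefore $H/\ell$ times the original one, and $h$ remains exactly ordinal.

One query to the original MDP simulates one query to the slower MDP. A $1$-accurate planner for the latter thus gives an $(\ell/H)$-accurate planner for the former. We can ensure both $\ell\le H$ and $\ell/H\le c_1e^{-2}D^{-15}$ with $D=\Theta(H^{1/17})$. ∎

### A.7 Proof of Proposition 4.7

Let $g=\epsilon/(2L_0)$. Give each path the score $Y=\sum_t g\lfloor\gamma^tr_t/g\rfloor$. Starting from the empty path, repeat the following $L_0$ times: extend every retained path by every action, and for each score retain one path whose endpoint has the largest $h$. At most $H/g+1$ paths survive each step, so the cost is at most $AL_0(H/g+1)=\widetilde O(AH^3/\epsilon)$.

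Let $\Phi_t$ be the maximum of $Y+\gamma^tV^*(s_t)$ over retained paths of length $t$. Extending a maximizer by an optimal action loses at most $g$. Pruning loses nothing, because $h$ is ordinal. Thus $\Phi_{L_0}\ge V^*(s_0)-\epsilon/2$. The largest final score is at least $V^*(s_0)-\epsilon/2-\gamma^{L_0}H\ge V^*(s_0)-\epsilon$, and it is at most $V^*(s_0)$. ∎

## B The Hard MDP and Technical Lemmas

### B.1 Keys and Claims

Given $A\ge4$ and $D\ge1$, set

$$
\alpha=\min\{\lfloor\log_2A\rfloor-1,\ D+3\},\quad w=\Big\lceil\frac{D+3}\alpha\Big\rceil,\quad n=\alpha w,\quad \ell=D(w+1)+1,\quad T=2^D.
$$

Then $D+3\le n\le2(D+3)$ and $2^\alpha+2\le A$. Either $w=1$ or $\alpha\ge\frac13\log_2A$, so $3\le\ell\le12D^2/\log_2A+3D$. Choose a prime $q\in[2n\ell,4n\ell]$ and put $\zeta=n/q\le1/(2\ell)$.

A *word* $p$ is a string of $|p|\le w$ digits from $\Sigma=\{0,1\}^\alpha$. Let $[p]<2^n$ be the integer it represents, and let $p_1,p_2,\dots$ be its bits. For $j\in\mathbb F_q$, its fingerprint is

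$$\phi_j(p)=\sum_\nu p_\nu j^{\nu-1}\in\mathbb F_q .$$

Distinct words of equal length have the same fingerprint for at most a fraction $\zeta$ of the values $j$, since their difference is a nonzero polynomial of degree less than $n$.

The instance is indexed by *keys* $z^1,\dots,z^T\in\Sigma^w$. We write $z|_i$ for the first $i$ digits of $z$. A *claim* is a pair $e=(p,j)$. It *holds for $z$* if

$$
\phi_j(p)=\phi_j(z|_{|p|})\quad\text{and}\quad[p]>[z|_{|p|}]. \tag{3}
$$

Its *type* is $(|p|,j,\phi_j(p))$. The claim $e_0=(\varnothing,0)$ never holds. We add one special claim $\star$, which holds if the first bit of $z$ is $1$. It has the empty word and a type of its own. For a fixed key, truth is nondecreasing in $[p]$ among claims of the same type.

### B.2 The Base MDP

A *room* is a dyadic interval $I=(i_0,i_2]\subseteq(0,T]$ of integer length. Its *level* is $\log_2|I|$, and rooms of level $0$ are *leaves*. Every other room has a midpoint $i_1$ and halves $I^-=(i_0,i_1]$ and $I^+=(i_1,i_2]$.

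The states are the root $s_0$, a sink $\bot$, and all triples $(I,f,e)$. Here $I$ is a room, $f$ is any claim, and $e=(p,j)$ is a claim other than $\star$. In leaves we require $e=e_0$. We abbreviate $(I,f,e_0)$ to $(I,f)$. The *height* of a triple is

$$\tau=(w+1)\log_2|I|-|p|<\ell .$$

We now define the transitions and a base reward $r_0$, which is zero unless stated otherwise. At a non-leaf triple the actions are:

- **Type $a\in\Sigma$**, if $|p|<w$: move to $(I,f,(pa,j'))$ with $j'$ uniform in $\mathbb F_q$.
- **Enter**, if $|p|=w$: move to $(I^+,f)$ if $p=z^{i_1}$, and to $\bot$ otherwise.
- **Appeal**: move to $(I^-,e)$ with probability $\gamma^{w-|p|}$, and to $\bot$ otherwise.
- **Quit**: receive $\gamma^\tau\zeta\tau$ and move to $\bot$.

Unused action indices duplicate *quit*. At a leaf, every action moves to $\bot$ and pays $1$ if $f$ holds for $z^{i_2}$. At $s_0$, the action *play* moves to $((0,T],\star)$, and every other action pays $\frac34\gamma^\ell$ and moves to $\bot$. The sink is absorbing.

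Call a leaf triple *good* if $f$ holds for $z^{i_2}$. Call a non-leaf triple *good* if

$$
e\text{ holds for }z^{i_1},\qquad\text{or}\qquad p\text{ is a prefix of }z^{i_1}\text{ and }f\text{ holds for }z^{i_2}.
$$

At every level, $(I,f)$ is good exactly when $f$ holds for $z^{i_2}$. Let $V_0$ and $Q_0$ be the optimal values under $r_0$.

**Lemma B.1.** *A triple of height $\tau$ has $V_0=\gamma^\tau$ if it is good, and $V_0=\gamma^\tau\zeta\tau$ otherwise. Consequently, $Q_0(s_0,\mathrm{play})$ equals $\gamma^\ell$ if the first bit of $z^T$ is $1$, and is at most $\gamma^\ell/2$ otherwise.*

*Proof.* We induct on $\tau$, using $\zeta\tau\le1/2$. The statement holds at leaves. Typing and successful entry reduce the height by $1$. A successful appeal reduces it by $w+1-|p|$, and its success probability supplies the missing powers of $\gamma$. No action therefore has value above $\gamma^\tau$.

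Suppose the triple is good. If $e$ holds for $z^{i_1}$, then $(I^-,e)$ is good and appealing has value $\gamma^\tau$. Otherwise $p$ is a prefix of $z^{i_1}$ and $f$ holds for $z^{i_2}$. Typing the next correct digit, or entering if $|p|=w$, surely leads to a good triple and has value $\gamma^\tau$.

Suppose the triple is not good. Appealing and entering cannot lead to a good triple, so their values are at most $\gamma^\tau\zeta\tau$. Now consider typing $a$.

- If $pa$ is a prefix of $z^{i_1}$, then so is $p$, and hence $f$ fails. The claim $(pa,j')$ also fails, by the strict inequality in (3). No successor is good.
- If $pa$ is not a prefix, a successor can be good only through a fingerprint collision. This has probability at most $\zeta$.

Typing thus has value at most $\gamma^\tau(\zeta+\zeta(\tau-1))=\gamma^\tau\zeta\tau$. Quitting attains this value.

Finally, $((0,T],\star)$ has height $\ell-1$, which gives the statement about the root. ∎

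### B.3 The Heuristic and the Final Rewards

The *class* of a triple consists of its level, the type of $f$ and the type of $e$. The root and sink each form a separate class. Number the classes $\kappa=0,\dots,K-1$, independently of the keys. Since $w=O(D)$ and $q=O(D^3)$,

$$K\le2+(D+1)\big((w+1)q^2+1\big)^2=O(D^{15}).$$

All triples in a class have the same height. If $p$ and $p_f$ are the words of $e$ and $f$, define

$$\rho(s)=2^n[p]+[p_f]<R:=4^n .$$

**Lemma B.2.** *For each room $I$ and each class $\kappa$ of its level, there is an integer $\theta(I,\kappa)\in\{0,\dots,R\}$ such that a triple of that room and class is good exactly when $\rho\ge\theta(I,\kappa)$. It depends only on keys with indices in $I$.*

*Proof.* For leaves, this is the monotonicity of claims within a type. For other rooms, let $(i,j,v)$ be the type of $e$. If $v\ne\phi_j(z^{i_1}|_i)$, then $e$ fails and $p$ is not a prefix of $z^{i_1}$, so no triple is good. Otherwise a triple is good when $[p]>[z^{i_1}|_i]$ and is not good when $[p]<[z^{i_1}|_i]$. When equality holds, it is good exactly when $f$ holds, which is monotone in $[p_f]$. Take $\theta$ to be the least $\rho$ of a good triple, or $R$ if there is none. ∎

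List the rooms of a given level from left to right as $I_1,I_2,\dots$, and let $B=4R$. For a triple $s$ of class $\kappa$ in room $I_\nu$, define

$$
\mathrm{pos}(s)=\sum_{\nu'<\nu}2\theta(I_{\nu'},\kappa)B^{-\nu'}+(2\rho(s)+1)B^{-\nu}\in(0,1). \tag{4}
$$

Set $\mathrm{pos}=0$ at the root and sink. Let $\sigma$ be the largest power of two not exceeding $1/(8K)$. The heuristic and reward of the hard MDP are

$$
h(s)=\sigma\big(2\kappa(s)+\mathrm{pos}(s)\big),\qquad
r(s,a)=\sigma r_0(s,a)+h(s)-\gamma\mathbb E_{s'|s,a}[h(s')]+\tfrac12 .
$$

Since $0\le h<1/4$ and $\sigma\le1/8$, the rewards lie in $[0,1]$. Substitution in the Bellman equation gives

$$
Q^*(s,a)=\sigma Q_0(s,a)+h(s)+\frac H2,\qquad V^*(s)=\sigma V_0(s)+h(s)+\frac H2 . \tag{5}
$$

**Lemma B.3.** *The heuristic $h$ is exactly ordinal, is improvable, and has $O(D2^D)$ bits.*

*Proof.* Fix a class $\kappa$ of triples and let $x_\kappa=\sum_\nu2\theta(I_\nu,\kappa)B^{-\nu}$. For a triple $s$ in $I_\nu$, the base-$B$ expansions of $\mathrm{pos}(s)$ and $x_\kappa$ first differ in digit $\nu$, where they are $2\rho(s)+1$ and $2\theta(I_\nu,\kappa)$. By Lemma B.2, $s$ is good exactly when $\mathrm{pos}(s)>x_\kappa$.

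By Lemma B.1, $V_0$ is therefore a nondecreasing function of $\mathrm{pos}$ on the whole class. By (5), $V^*$ is a strictly increasing function of $h$ on that class. Different classes are ordered by $\kappa$ under both $h$ and $V^*$, because $\mathrm{pos}\in[0,1)$ and $V_0+\mathrm{pos}\in[0,2)$. This proves exact ordinality.

Improvability follows from $r(s,a)+\gamma\mathbb E_{s'|s,a}[h(s')]-h(s)=\sigma r_0(s,a)+1/2>0$.

Every value of $h$ is a multiple of $\sigma B^{-T}$ in $[0,1)$. Hence $T(2n+2)+\log_2(1/\sigma)=O(D2^D)$ bits suffice. ∎

### B.4 What a Query Reveals

A *response* consists of the reward, the successor and the successor's heuristic value. The simulator's internal randomness consists of the uniform choices $j'$ and the coins for appeals, which are independent of the keys.

**Lemma B.4.** *The value $h(s_0)$ and all responses at $s_0$ or $\bot$ are independent of the keys. For a fixed query in a room $I=(i_0,i_2]$ and fixed internal randomness:*

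1. *If the action is not* enter, *the response depends only on $z^1,\dots,z^{i_0+1}$. The successor is $\bot$ or lies in a room with left endpoint $i_0$.*
2. *If the action is* enter, *the response depends only on $z^1,\dots,z^{i_1}$. When $p\ne z^{i_1}$, it is the* refusal *response, with successor $\bot$ and reward $h(s)-\gamma h(\bot)+1/2$. The refusal depends only on $z^1,\dots,z^{i_0}$.*

*Proof.* By (4) and Lemma B.2, the heuristic on a room with left endpoint $i_0$ depends only on $z^1,\dots,z^{i_0}$. In particular, it depends on no key in the room $(0,T]$, and it depends on no key at the root or sink.

Typing stays in $I$. Appealing leads to $I^-$, which has the same left endpoint, or to $\bot$. Quitting leads to $\bot$. These transition laws and base rewards do not involve the keys. At a leaf, the base reward involves only $z^{i_2}=z^{i_0+1}$. Entering tests $z^{i_1}$ and leads to $\bot$ or to $I^+$, whose left endpoint is $i_1$. All statements now follow from the definition of $r$. ∎
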